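# A Short Proof of a Corrected Loss Bound for Finite-Data EM

Claude

*Autonomous unpublished manuscript*

## Abstract

Domingos and Hulten gave a run-time bound on the loss between the means that EM learns from finite samples and those it would learn from infinite data. Their setting is a Gaussian mixture with known mixing probabilities and covariances, fitted to i.i.d. data of known bounded range and otherwise arbitrary distribution. We show that the bound is false as stated. For sample sizes and an iteration limit fixed in advance, we prove a corrected bound from one algebraic identity and Bernstein's inequality. The failure probability is unchanged, but the leading constant of the sampling term doubles and a lower-order term is added. Among bounds of this form, neither change can be avoided. For nonnegative data, the same proof gives the original bound, with its original constants, on runs that pass an explicit test.

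## 1 An Approach to Certifying Finite-Data Learning

A learner with unlimited data must decide how much of it to read. Domingos and Hulten [5] proposed reading just enough to certify that the result is close to what infinite data would give. They worked this out for the EM algorithm [4]. Their main result, Equation 4 of [5], bounds the loss using error radii that are updated at each iteration.

The central issue already arises for a single weighted mean, $\mu=E[w(x)x]/E[w(x)]$. The argument in [5] applies Hoeffding's inequality [7] to the estimate $\sum_j w(x_j)x_j/\sum_j w(x_j)$ as if the weights were constants. They are in fact functions of the examples, and the resulting inequality can fail. However, the variables $w(x_j)(x_j-\mu)$ are independent and have mean zero, so no ratio needs to be analyzed. This suggests a proof in three steps:

1. Write the finite- and infinite-data updates as linear equations and subtract them.
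2. Bound one sum of independent, centered variables for each mean, coordinate and iteration.
3. Use induction on the iterations.

Since the published bound is false, we cannot prove it in full. We prove a corrected bound for all runs (Theorem 1), and the published bound for nonnegative data on runs that pass a test (Theorem 2).

The error radii, the union bound and the treatment of stopping come from [5], and we know of no other proof of their result. Our simplification is that one identity yields both of their error terms, with no case split on signs and no bounds on ratios. Linearizing a ratio in this way is Fieller's idea [6]. Our concentration step is an empirical Bernstein bound, proved by a version of the argument of Audibert et al. [1] (see also Maurer and Pontil [10]). Kuzborskij et al. [8] bound weighted means in a different setting, where the distribution of the weights given the contexts is known. Balakrishnan et al. [2] compare finite- and infinite-data EM using contraction together with sample splitting or uniform convergence. We need none of these. Matuszyk et al. [9] identified a related misuse of Hoeffding's inequality in decision tree induction.

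## 2 A Corrected Loss Bound for EM

Let the data distribution be supported on a known box in $\mathbb R^D$ with side lengths $R_d>0$. The model has $K$ Gaussian components, with known probabilities $\pi_k>0$ and positive definite covariances $\Sigma_k$. Given a vector $M$ of $K$ means, let $w_k(x;M)\in(0,1]$ be the posterior probability of component $k$ at $x$.

Fix an iteration limit $m$, sample sizes $n_1,\ldots,n_m$, initial means $M_0=\hat M_0$, and $\delta\in(0,1)$. Iteration $i$ uses $n_i$ i.i.d. examples $x_j$, and different iterations may share examples. The infinite-data means $M_i=(\mu_{ki})_k$ and the finite-data means $\hat M_i=(\hat\mu_{ki})_k$ are defined by

$$
E\big[w_k(x;M_{i-1})(x-\mu_{ki})\big]=0,\qquad
\sum_{j=1}^{n_i} w_k(x_j;\hat M_{i-1})(x_j-\hat\mu_{ki})=0. \tag{1}
$$

We write $\mu_{kdi}$ and $\hat\mu_{kdi}$ for their $d$th coordinates. Infinite-data EM stops at the first iteration $\tau$ with $\|M_\tau-M_{\tau-1}\|^2\le\gamma$ and returns $M_\infty=M_\tau$. The loss of $\hat M$ is $L(\hat M,M_\infty)=\|\hat M-M_\infty\|^2$, the squared error summed over all $KD$ coordinates.

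The radii $e_{kdi}$ are computed recursively, starting from $e_{kd0}=0$. Fix $k$, $d$ and $i$, and abbreviate $\mu=\mu_{kdi}$, $\hat\mu=\hat\mu_{kdi}$ and $R=R_d$. Choose bounds

$$0<w_j^-\le w_k(x_j;M)\le w_j^+\le1$$

that hold for every $M$ whose coordinates lie within the previous iteration's radii of $\hat M_{i-1}$. Any such bounds will do, and Section 3 gives explicit ones. With $W=\sum_j w_j^-$, $Q=\sum_j(w_j^+)^2$ and $\ell=\ln(3/\delta)$, set

$$
e_{kdi}=g+s,\qquad
g=\frac{\sum_j(w_j^+-w_j^-)\,|x_{jd}-\hat\mu|}{W},\qquad
s=\frac{R\left(\sqrt{2\ell Q}+\frac83\ell\right)}{W}. \tag{2}
$$

We now show that these radii bound the errors.

**Step 1: the identity.** Let $w_j=w_k(x_j;M_{i-1})$, $\hat w_j=w_k(x_j;\hat M_{i-1})$ and $y_j=w_j(x_{jd}-\mu)$. Equation 1 gives $\sum_j\hat w_j(x_{jd}-\hat\mu)=0$, so

$$
(\mu-\hat\mu)\sum_j w_j=\sum_j(w_j-\hat w_j)(x_{jd}-\hat\mu)-\sum_j y_j. \tag{3}
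$$

Because $M_{i-1}$ is not random, the $y_j$ are i.i.d. They have mean zero by Equation 1. Also $|y_j|\le Rw_j\le R$, since $\mu$ lies in the range of the $d$th coordinate.

**Step 2: concentration.** Bernstein's inequality [3, Chapter 2] states that if the $z_j$ are independent and centered, $|z_j|\le1$ and $\sum_jE z_j^2\le V$, then

$$\Pr\Big(\sum_jz_j\ge t\Big)\le\exp\Big(-\frac{t^2}{2(V+t/3)}\Big)\quad\text{for } t>0.$$

Rescale so that $R=1$. Put $V=\sum_jEy_j^2$, and let $t>0$ solve $t^2=2\ell(V+t/3)$. The inequality applies to $y_j$, to $-y_j$, and to $Ey_j^2-y_j^2$, whose variance is at most $Ey_j^4\le Ey_j^2$. So with probability at least $1-3e^{-\ell}=1-\delta$, we have both $|\sum_jy_j|\le t$ and $V\le\sum_jy_j^2+t$. The latter gives $t^2\le2\ell\sum_jy_j^2+\frac83\ell t$, and hence $t\le(2\ell\sum_jy_j^2)^{1/2}+\frac83\ell$. In the original scale,

$$
\Big|\sum_jy_j\Big|\le\sqrt{2\ell\sum_jy_j^2}+\frac83R\ell. \tag{4}
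$$

By the union bound, Equation 4 holds for all $k$, $d$ and $i\le m$ with probability at least $1-KDm\delta$. We work on this event from now on.

**Step 3: induction.** The radii bound the errors at iteration 0. If they do so at iteration $i-1$, then $w_j$ and $\hat w_j$ both lie in $[w_j^-,w_j^+]$. The first sum on the right of Equation 3 is then at most $Wg$ in absolute value. The second is at most $Ws$, by Equation 4 and $\sum_jy_j^2\le R^2Q$. Since $\sum_jw_j\ge W$, we get $|\mu-\hat\mu|\le g+s=e_{kdi}$.

It remains to account for the unknown stopping time. By the triangle inequality, $\|M_i-M_{i-1}\|^2$ lies between $\Delta_i^-$ and $\Delta_i^+$, where

$$
\Delta_i^\pm=\sum_{k,d}\max\big\{|\hat\mu_{kdi}-\hat\mu_{kd,i-1}|\pm(e_{kdi}+e_{kd,i-1}),\,0\big\}^2 .
$$

If $\Delta_T^+\le\gamma$, then $\tau\le T$ and $\Delta_\tau^-\le\gamma$. Moreover, $|\hat\mu_{kdT}-\mu_{kd\tau}|\le|\hat\mu_{kdT}-\hat\mu_{kd\tau}|+e_{kd\tau}$. We have proved the following.

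**Theorem 1.** *In the setting above, with probability at least $1-KDm\delta$, we have $|\hat\mu_{kdi}-\mu_{kdi}|\le e_{kdi}$ for all $k$, $d$ and $i\le m$. On the same event, every $T\le m$ with $\Delta_T^+\le\gamma$ satisfies*

$$
L(\hat M_T,M_\infty)\le\max_{i\in I}\sum_{k,d}\big(|\hat\mu_{kdi}-\hat\mu_{kdT}|+e_{kdi}\big)^2,
\qquad I=\{1\le i\le T:\Delta_i^-\le\gamma\}. \tag{5}
$$

Equation 5 is Equation 4 of [5] with different radii. For nonnegative data, which a translation always provides, the radii of [5] are $g^\circ+s^\circ$, where

$$
g^\circ=\max\left\{\Big|\hat\mu-\frac{\sum_jw_j^+x_{jd}}{\sum_jw_j^-}\Big|,\ \Big|\hat\mu-\frac{\sum_jw_j^-x_{jd}}{\sum_jw_j^+}\Big|\right\},
\qquad
s^\circ=\frac{R\sqrt{Q\ln(2/\delta)/2}}{W}. \tag{6}
$$

The first sum on the right of Equation 3, divided by $\sum_jw_j$, equals $\sum_jw_jx_{jd}/\sum_jw_j-\hat\mu$. For nonnegative data this weighted mean lies between the two ratios in Equation 6. So $g^\circ$, or $\min\{g,g^\circ\}$, can replace $g$ in Theorem 1, and only the sampling term needs correction. Apart from the change from $\ln(2/\delta)$ to $\ln(3/\delta)$, that term becomes $2s^\circ+8R\ell/(3W)$.

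The factor of two comes from bounding $|x_{jd}-\mu|$ by $R$, and it can be recovered when the clusters are narrow. Let $\rho^2=\sum_j(w_j^+)^2(x_{jd}-\hat\mu)^2/Q$. Run the recursion with the original radii $g^\circ+s^\circ$, and consider the test

$$
\sqrt{2\ell Q}\,(\rho+g^\circ+s)+\tfrac83R\ell\ \le\ Ws^\circ. \tag{7}
$$

Suppose the original radii bound the errors at iteration $i-1$. Step 3 gives $|\mu-\hat\mu|\le g^\circ+s$, so $|y_j|\le w_j^+(|x_{jd}-\hat\mu|+g^\circ+s)$. Minkowski's inequality then gives $(\sum_jy_j^2)^{1/2}\le\sqrt Q\,(\rho+g^\circ+s)$. If the test is passed, Equation 4 yields $|\sum_jy_j|\le Ws^\circ$, and Equation 3 yields $|\mu-\hat\mu|\le g^\circ+s^\circ$. The induction therefore continues, and the stopping argument is unchanged.

**Theorem 2.** *Assume also that the data are nonnegative, and use the original radii $g^\circ+s^\circ$. With probability at least $1-KDm\delta$, Equation 5 holds for every $T\le m$ such that $\Delta_T^+\le\gamma$ and Equation 7 holds for all $k$, $d$ and $i\le T$.*

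For example, the test is passed if $\delta\le0.05$, $Q\ge100\ell$ and $\rho+g^\circ+s\le R/4$. After division by $R\sqrt{2\ell Q}$, its left side is then below $0.44$ and its right side is above $0.47$.

Step 2 can be shortened further if one accepts $n_i$ in place of $Q$. The $y_j$ lie in a fixed interval of length $R$, so Hoeffding's inequality [7] gives $|\sum_jy_j|\le R\sqrt{n_i\ln(2/\delta)/2}$ with probability at least $1-\delta$. Theorem 1 thus also holds with $s$ replaced by this quantity divided by $W$.

## 3 A Sample Schedule for EM

To compute the radii we need explicit weight bounds. Let $u_{jk}=\|\Sigma_k^{-1/2}(x_j-\hat\mu_{k,i-1})\|$ and $b_k=\sum_de_{kd,i-1}\sqrt{(\Sigma_k^{-1})_{dd}}$. Moving the $k$th mean within its radii changes $u_{jk}$ by at most $b_k$. Following [5], we may therefore take

$$
p_{jk}^\pm=\frac{\pi_k}{\sqrt{\det\Sigma_k}}\,e^{-\max\{u_{jk}\mp b_k,\,0\}^2/2},\qquad
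w_j^-=\frac{p_{jk}^-}{\sum_{k'}p_{jk'}^+},\qquad
w_j^+=\min\Big\{\frac{p_{jk}^+}{\sum_{k'}p_{jk'}^-},\,1\Big\}.
$$

With these bounds, large samples give a small certified loss. Fix the model, the box, $M_0$ and $m$. The examples and finite-data means range over a compact set. On this set the weight bounds are positive and locally Lipschitz in the radii, and they coincide when the radii vanish. So while the largest previous radius $e$ is at most 1, we have $w_j^-\ge c_1$ and $w_j^+-w_j^-\le c_2e$ for positive constants $c_1,c_2$. By Equation 2 and induction, all radii are $O(\sqrt{\ell/n})$ as $n/\ell\to\infty$, where $n=\min_in_i$.

Now suppose that $\tau\le m$ and $\|M_\tau-M_{\tau-1}\|^2<\gamma$. On the event of Theorem 1, $\Delta_i^\pm$ approaches $\|M_i-M_{i-1}\|^2$ as the radii shrink. For large $n/\ell$, the first $T$ with $\Delta_T^+\le\gamma$ is therefore $\tau$. Then $I=\{\tau\}$, and the right side of Equation 5 is $O(\ell/n)$.

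To divide examples among iterations, the VFEM algorithm of [5] models the final error of a mean as $\sum_ir_i/\sqrt{n_i}$, with $r_i>0$ estimated from an earlier run. We do not claim that this model is a bound. It leads to the following problem, for a target loss $\epsilon^*$.

**Goal:** *Over positive real $n_i$, minimize $\sum_in_i$ subject to $\sum_ir_i/\sqrt{n_i}\le\sqrt{\epsilon^*/K}$.*

Hölder's inequality solves this without Lagrange multipliers. For any feasible $n_i$,

$$
\sum_ir_i^{2/3}=\sum_i\Big(\frac{r_i}{\sqrt{n_i}}\Big)^{2/3}n_i^{1/3}\le\Big(\frac{\epsilon^*}{K}\Big)^{1/3}\Big(\sum_in_i\Big)^{1/3}.
$$

Equality holds at the feasible point

$$
n_i=\frac K{\epsilon^*}\,r_i^{2/3}\Big(\sum_jr_j^{2/3}\Big)^2, \tag{8}
$$

which is the schedule in Equation 8 of [5].

The validity of the certificate does not depend on the accuracy of the $r_i$. Suppose run $h=1,2,\ldots$ chooses its sample sizes and its limit $m$ from earlier runs, draws fresh examples, and uses $\delta=2^{-h}\delta^*/(KDm)$. Applying Theorem 1 conditionally on the earlier runs shows that all reported bounds hold with probability at least $1-\delta^*$.

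## 4 Counterexamples

All our examples have $D=1$, $R=1$, and two equally probable components with variance $\sigma^2$ and initial means $0$ and $1$. The data equal $1$ with probability $p$ and $0$ otherwise. This is allowed because the bound in [5] is asserted for arbitrary distributions. In the first iteration, the second component gives weight $\eta=1/(1+e^{1/(2\sigma^2)})$ to the point $0$ and weight $1-\eta$ to the point $1$. Its infinite-data mean becomes

$$
\mu=\frac{p(1-\eta)}{p(1-\eta)+(1-p)\eta}. \tag{9}
$$

Any $\eta\in(0,\frac12)$ can be obtained by choosing $\sigma$.

**The original bound fails.** Take $\sigma=0.1$, $p=10^{-9}$, $m=2$, $n_1=n_2=10^6$, $\delta=0.01$ and $\gamma=10^{-3}$. Then $\eta<2\cdot10^{-22}$, and the first infinite-data iteration moves each mean by less than $10^{-12}$. Thus $\tau=1$, and the second mean of $M_\infty$ exceeds $1-10^{-12}$.

With probability at least $0.998$, every example drawn is $0$. In that case $\hat M_1=\hat M_2=(0,0)$, so the true loss exceeds $0.99$. Also $g^\circ=0$ in both iterations. In the first, each component weights all examples equally, so $s^\circ=\sqrt{\ln(200)/(2\cdot10^6)}<0.0017$. In the second, $w_j^+/w_j^-\le e^{100(0.0017)^2}<1.001$, so $s^\circ<0.002$.

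It follows that $\Delta_1^->\gamma$ and $\Delta_2^+\le2(0.004)^2<\gamma$. Hence $I=\{2\}$, and the original bound reports a loss below $10^{-5}$. Its stated failure probability is $KDm\delta=0.04$, but it fails with probability at least $0.998$.

**Both corrections are needed.** Take $m=1$ and $n_1=n$. The weights are then known exactly, and Equation 3 gives $|\hat\mu-\mu|=|\sum_jy_j|/W$. Suppose a radius $R(c\sqrt{\ell Q}+C\ell)/W$, with constants $c,C\ge0$, always fails with probability at most $KDm\delta=6e^{-\ell}$. We show that $c\ge\sqrt2$ and $C\ge\frac14$.

For $C$, take $\ell=4$ and $p=\eta=2/n$, so that $\mu=\frac12$. All examples are $0$ with probability tending to $e^{-2}>6e^{-4}$. When they are, $|\sum_jy_j|=1$ and $Q=4/n$. Letting $n\to\infty$ forces $4C\ge1$.

For $c$, take $p=\eta^{3/2}$. As $\eta\to0$ we have $\mu\to0$, and both

$$
Ew_j^2=p(1-\eta)^2+(1-p)\eta^2\quad\text{and}\quad Ey_j^2=p(1-\eta)^2(1-\mu)^2+(1-p)\eta^2\mu^2
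$$

are asymptotic to $p$. If $c<\sqrt2$, we can therefore fix $\eta$ so that $\theta^2=Ey_j^2/Ew_j^2>c^2/2$. By the central limit theorem and the law of large numbers, the failure probability tends to $\Pr(|Z|>c\sqrt\ell/\theta)$ as $n\to\infty$, where $Z$ is standard normal. As $\ell\to\infty$ this limit is $\exp(-(c^2/(2\theta^2)+o(1))\ell)$, which eventually exceeds $6e^{-\ell}$. This is a contradiction.

The leading constant $\sqrt2$ in Equation 2 is thus optimal among radii of this form. We have not optimized the constant $\frac83$.

## 5 Conclusion

For bounded i.i.d. data and a Gaussian mixture with only its means unknown, subtracting the finite- and infinite-data updates reduces the analysis of EM to one centered sum per coordinate and iteration. This gives a short proof of a corrected form of the Domingos–Hulten bound. The original form is false in general, but for nonnegative data it can still be used on runs that pass the test in Equation 7.
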